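\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\uno{\mathbf 1}
\def\t{\mathsf T}
\def\ep{\varepsilon}
\def\cL{\mathcal L}
\def\Mn{M_{\mathrm{norm}}}
\def\An{A_{\mathrm{norm}}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The sharp spectral threshold for the existence of a module in a weighted graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Community detection, modularity matrix, Cheeger inequality.
\MSC 05C50, 15A18, 15A42
\end{keyword}

\begin{abstract}
A graph that contains a set of positive modularity, or module, has a normalized modularity matrix whose leading eigenvalue $\mu$ is positive. We determine how far the converse fails for connected weighted graphs. There is an explicit constant $\mu_*=0.43250026\ldots$ such that, if $\mu>\mu_*$, some level set of the degree-scaled leading eigenvector is a module, while weighted paths with no module at all have $\mu$ arbitrarily close to $\mu_*$. For $\mu>2-\sqrt2$ we also bound the normalized modularity from below, with a constant that is optimal as $\mu\to1$. One step in the proof of the threshold is a finite numerical evaluation, whose data are listed.
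\end{abstract}

\maketitle

\section{Introduction}

Suppose that we have computed the leading eigenvalue of the modularity matrix of a network, and found it to be positive. How large must it be before we can be sure that the network contains a community, even in the weakest sense of a node set with more internal weight than the null model predicts?

Fasino and Tudisco \cite{FT} call such a set a \emph{module}. They observe that a module forces a positive eigenvalue, and they prove that suitable level sets of a leading eigenvector are connected. Their theorem does not say whether those sets are modules, and their paper ends by asking for spectral lower bounds on modularity. Positivity of the eigenvalue is far from enough. The path on five nodes with edge weights $1,5,5,1$ has no module, yet its normalized modularity matrix has the eigenvalue $1/\sqrt6=0.408\ldots$

In this paper we find the exact threshold for that matrix, in the class of weighted graphs used in \cite{FT}. It equals $0.43250026\ldots$, and it is approached by paths whose weights decay doubly exponentially.

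Section \ref{sec:overview} reviews earlier bounds and defines the constant. Section \ref{sec:level} reduces spectral lower bounds on modularity to the search for a concave function of one variable. Section \ref{sec:paths} gives the examples, and Section \ref{sec:super} builds the function that matches them. The main theorem is in Section \ref{sec:main}.

\subsection{Notations and preliminaries}

All graphs are finite, undirected and connected, with at least two nodes. They have nonnegative weights and may have loops. We write $V$ for the node set, $A=(a_{ij})$ for the adjacency matrix, $d=A\uno$ and $D=\mathrm{Diag}(d)$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

\begin{itemize}
\item For $S,T\subseteq V$ let $\bar S=V\setminus S$, $\vol S=\sum_{i\in S}d_i$ and $e(S,T)=\sum_{i\in S,j\in T}a_{ij}$.

\item The modularity of $S$ is $Q(S)=e(S,S)-(\vol S)^2/\vol V$, and $S$ is a \emph{module} if $Q(S)>0$. For $S\ne\emptyset,V$ the \emph{normalized modularity} is
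\[
 q(S)=\frac{Q(S)\vol V}{\vol S\,\vol\bar S}
 =1-\frac{e(S,\bar S)\vol V}{\vol S\,\vol\bar S},
\]
and $q_G=\max_S q(S)$.

\item Let $M_{\mathrm{NG}}=A-dd^\t/\vol V$, $\Mn=D^{-1/2}M_{\mathrm{NG}}D^{-1/2}$ and $\An=D^{-1/2}AD^{-1/2}$. We put
\[
 \mu_G=\lambda_1(\Mn)=\max\{\lambda_2(\An),0\}.
\]

\item Suppose $\mu_G>0$, and let $z$ be a corresponding eigenvector of $\Mn$. We call $x=D^{-1/2}z$ a \emph{scaled leading eigenvector}. It satisfies $Ax=\mu_GDx$ and $d^\t x=0$. Its \emph{level sets} are the sets $\{i:x_i\ge\vartheta\}$ other than $\emptyset$ and $V$.
\end{itemize}

We use Cauchy's interlacing theorem, the monotonicity of the spectral radius of nonnegative matrices, and Hermite's contour integral for the remainder of polynomial interpolation \cite{Davis}.

\section{Motivations and overview}\label{sec:overview}

\subsection{Earlier bounds}

A simple graph has $\mu_G=0$ exactly when it is complete multipartite \cite{Bolla,MS}. Bolla et al.\ \cite{Bolla} also note that some graphs with $\mu_G>0$ have no module. Graphs without modules are studied combinatorially in \cite{LMS,McS}.

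The closest result to ours is the Cheeger-type inequality
\begin{equation}\label{eq:old}
 q_G\ge 1-2\sqrt{1-\mu_G^2}
\end{equation}
of Fasino and Tudisco \cite[Thm.\ 4.1]{FT2}, which gives a module when $\mu_G>\sqrt3/2=0.866\ldots$ They expected little room for improvement, but knew no examples showing optimality. For Markov chains, inequalities $1-\mu_G\ge C(1-q_G)^2$ for $\mu_G>0$ were proved by Lawler and Sokal \cite{LS} with $C=1/8$ and by Montenegro \cite{Mon} with $C=1/4$. The latter lowers the threshold to about $3/4$.

\subsection{The constant}

For $|t|<1$ put
\begin{equation}\label{eq:defs}
 t^-=1-\sqrt{1-t^2},\qquad s(t)=\frac{t+t^-}2,\qquad b(t)=s(t)\bigl(1-s(t^-)\bigr),
\end{equation}
and let $t^{[0]}=t$, $t^{[j+1]}=(t^{[j]})^-$. For $0\le t<1$ let $J_N(t)$ be the $N\times N$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $b(t^{[j]})^{1/2}$, $j=0,\dots,N-2$.

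\begin{definition}
Let $\alpha=1-1/\sqrt2$ and $\mu_*=\lim_{N\to\infty}\lambda_1(J_N(\alpha))$.
\end{definition}

The sequence is increasing. The first five numbers $b(\alpha^{[j]})$ are, to fifteen decimals,
\begin{gather*}
 0.164601027141523,\quad 0.022397679786035,\quad 0.000481274494625,\\
 0.000000231402671,\quad 0.000000000000054,
\end{gather*}
and the later ones are below $10^{-26}$. Hence $\lambda_1(J_6(\alpha))$ is within $2\cdot10^{-13}$ of the limit, and
\[
 \mu_*=0.43250026851\ldots,\qquad \mu_*^{-2}\approx5.34597886102 .
\]

Theorem \ref{thm:main} shows that $\mu_*$ is the exact threshold. Theorems \ref{thm:cheeger} and \ref{thm:paths} show that, as $\mu_G\to1$, the factor $2$ in \eqref{eq:old} can be replaced by $1+o(1)$ and by no constant smaller than $1$.

Two ideas come from elsewhere. Encoding a vector by a concave curve, and comparing that curve with its chords, is the method of Lov\'asz and Simonovits \cite{LoS}. Inequality \eqref{eq:two} below is a discrete form of the bound of Fredricks and Nelsen \cite{FN} for symmetric copulas with a given diagonal.

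\section{Level sets of leading eigenvectors}\label{sec:level}

Fix $0<\gamma\le1$ and let $c(t)=\gamma t(1-t)$. For $0<t<1$ the function
\[
 K_t(w)=\tfrac12\bigl(c(t)+c(w)-|w-t|\bigr)
\]
is concave, equals $c(t)$ at $w=t$, and is negative at $0$ and $1$. Denote its zeros by $t^-<t<t^+$. Then $(t^+)^-=t$ and $(1-t)^+=1-t^-$.

An interval $[u,v]$ with $v=u^+$ is a \emph{block}. Its length is $h=v-u=c(u)+c(v)$. With $\xi=\gamma(1-u-v)$, direct computation gives
\begin{equation}\label{eq:block}
 c(u)=\frac{1-\xi}2\,h,\qquad c(v)=\frac{1+\xi}2\,h,\qquad (1+\gamma h)^2=1+\gamma^2-\xi^2 .
\end{equation}
For $\gamma=1$ the blocks are described by $v^2+(1-u)^2=1$, so $t^-$ agrees with \eqref{eq:defs}. In that case $c(u)=sh$ and $c(v)=(1-s)h$, where $s=s(v)$ is the midpoint of the block.

For a function $f$ on $(0,1)$ define
\[
 \cL f(t)=c(t)\left[\frac{f(t)-f(t^-)}{t-t^-}+\frac{f(t)-f(t^+)}{t^+-t}\right].
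\]
If $f>0$ and $f(1-t)=f(t)$, then
\begin{equation}\label{eq:omega}
 \frac{\cL f(t)}{f(t)}=\omega(t)+\omega(1-t),\qquad
 \omega(t)=\frac{c(t)}{t-t^-}\left(1-\frac{f(t^-)}{f(t)}\right).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $\Psi$ be positive and concave on $(0,1)$, with $\cL\Psi\ge\lambda\Psi$. Suppose that $\mu_G>0$, and that $q(S)\le1-\gamma$ for all level sets $S$ of a scaled leading eigenvector $x$. Then $\mu_G\le1-\lambda$.
\end{lemma}

\begin{proof}
Scale the weights so that $\vol V=1$. Let $y_1>\dots>y_{\ell+1}$ be the distinct entries of $x$. For $j\le\ell$ put $S_j=\{i:x_i\ge y_j\}$, $t_j=\vol S_j$ and $\nu_j=y_j-y_{j+1}$. Let $t_0=0$ and $t_{\ell+1}=1$, and let $\Phi$ be the continuous function with $\Phi(0)=0$ and slope $y_j$ on $(t_{j-1},t_j)$. It is concave, vanishes at $1$, and is positive on $(0,1)$.

Summing the equations $(D-A)x=(1-\mu_G)Dx$ over $S_i$ gives
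\[
 (1-\mu_G)\Phi(t_i)=\sum_{k\in S_i,\ l\notin S_i}a_{kl}(x_k-x_l)
 =\sum_{j=1}^\ell\nu_j\,e\bigl(S_{\min(i,j)},\bar S_{\max(i,j)}\bigr).
\]
By hypothesis $e(S_j,\bar S_j)\ge c(t_j)$. For $i\le j$ it follows that
\begin{equation}\label{eq:two}
 c(t_i)+c(t_j)\le e(S_i,\bar S_i)+e(S_j,\bar S_j)\le2e(S_i,\bar S_j)+\vol(S_j\setminus S_i).
\end{equation}
Thus the coefficient of $\nu_j$ above is at least $\max\{K_{t_i}(t_j),0\}$.

By concavity, $\max\{K_t,0\}\ge c(t)T_t$, where $T_t$ is the tent function with support $[t^-,t^+]$ and peak $T_t(t)=1$. The slope of $\Phi$ drops by $\nu_j$ at $t_j$, so $c(t)\sum_j\nu_jT_t(t_j)=\cL\Phi(t)$. Therefore
\[
 \cL\Phi(t_i)\le(1-\mu_G)\Phi(t_i),\qquad i=1,\dots,\ell .
\]

Rescale $\Psi$ so that $\Psi\ge\Phi$ at $t_1,\dots,t_\ell$, with equality at some $t_i$. Since $\Psi$ is positive and concave, $\Psi\ge\Phi$ on all of $(0,1)$. Hence
\[
 \lambda\Phi(t_i)\le\cL\Psi(t_i)\le\cL\Phi(t_i)\le(1-\mu_G)\Phi(t_i).\qedhere
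\]
\end{proof}

\begin{theorem}\label{thm:cheeger}
If $\mu_G>2-\sqrt2$, then every scaled leading eigenvector has a level set $S$ with
\[
 q(S)\ge1-\sqrt{(1-\mu_G)(3-\mu_G)}>0 .
\]
\end{theorem}

\begin{proof}
Let $S$ be the level set with the largest $q(S)$. Take $\gamma=\min\{1,1-q(S)\}$, which is positive because $G$ is connected, and $\Psi=\sqrt c$. By \eqref{eq:block} and the identity $\xi=\gamma(1-2v)+\gamma h$,
\begin{align*}
 2\omega(v)=1+\xi-\sqrt{1-\xi^2}
 &=\gamma(1-2v)+\sqrt{1+\gamma^2-\xi^2}-\sqrt{1-\xi^2}\\
 &\ge\gamma(1-2v)+\sqrt{1+\gamma^2}-1 .
\end{align*}
The terms $\gamma(1-2v)$ cancel in \eqref{eq:omega}, so Lemma \ref{lem:compare} gives $\mu_G\le2-\sqrt{1+\gamma^2}$. Thus $\gamma^2\le(1-\mu_G)(3-\mu_G)<1$, and in particular $\gamma=1-q(S)$.
\end{proof}

\section{Paths with small modularity}\label{sec:paths}

\begin{lemma}\label{lem:path}
Let $0<t_1<\dots<t_\ell<1$ satisfy $t_{j+1}=t_j^+$. Let $G$ be the path whose consecutive edge weights are
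\[
 w_0=\tfrac12\bigl(t_1-c(t_1)\bigr),\quad w_j=c(t_j)\ \ (1\le j\le\ell),\quad
 w_{\ell+1}=\tfrac12\bigl(1-t_\ell-c(t_\ell)\bigr).
\]
Then $q_G=1-\gamma$.
\end{lemma}

\begin{proof}
Put $t_0=w_0$ and $t_{\ell+1}=1-w_{\ell+1}$. For $1\le j<\ell$ the node between edges $j$ and $j+1$ has degree $t_{j+1}-t_j$. It follows that $\vol V=1$, and that the nodes preceding edge $j$ have volume $t_j$. Moreover $w_j\ge c(t_j)$ for $0\le j\le\ell+1$.

Any two nodes on opposite sides of a cut $\{S,\bar S\}$ are separated by an edge of that cut. Summing over those edges,
\[
 \vol S\,\vol\bar S\le\sum_{j\text{ in the cut}}t_j(1-t_j)\le e(S,\bar S)/\gamma .
\]
Equality holds when the cut consists of edge $1$.
\end{proof}

Each block $[t_j,t_{j+1}]$ corresponds to a node of this path. By \eqref{eq:block}, if two consecutive blocks have parameters $\xi$ and $\xi'$, the entry of $\An$ joining them is
\begin{equation}\label{eq:entry}
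 \tfrac12\sqrt{(1+\xi)(1-\xi')} .
\end{equation}

\begin{theorem}\label{thm:paths}
Let $\ep>0$.
\begin{enumerate}
\item[(a)] There is a weighted path with no module and $\mu_G>\mu_*-\ep$.
\item[(b)] There is a simple unweighted graph with $\mu_G>\max\{\mu_*-\ep,0\}$ in which no level set of any scaled leading eigenvector is a module.
\item[(c)] For each $0<\gamma<1$ there is a weighted path with $q_G=1-\gamma$ and $\mu_G>\sqrt{1-\gamma^2}-\ep$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\gamma=1$, so that $\alpha^+=1-\alpha$. Apply Lemma \ref{lem:path} to the points
\[
 \alpha^{[N]}<\dots<\alpha^{[0]}<1-\alpha^{[0]}<\dots<1-\alpha^{[N]} .
\]
Then $q_G=0$. By \eqref{eq:entry}, the blocks other than $[\alpha,1-\alpha]$ give a principal submatrix of $\An$ that is, after reordering, $J_N(\alpha)\oplus J_N(\alpha)$. Interlacing gives $\mu_G\ge\lambda_1(J_N(\alpha))$.

(b) For fixed $N$, the construction in (a) involves finitely many simple roots of quadratic equations. Keeping $t_1$ fixed, it therefore extends continuously to $\gamma$ slightly larger than $1$. The two end edges still satisfy $w_j>c(t_j)$, so $q_G<0$. This persists when the weights are replaced by nearby rational numbers.

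Choose positive integers $n_j$ with $n_jn_{j+1}$ proportional to $w_j$. Replace the nodes by independent sets of sizes $n_j$, and the edges by complete bipartite graphs. The spectrum of $\An$ acquires only zeros, and eigenvectors of nonzero eigenvalues are constant on each independent set. Every level set is thus a union of these sets, and it has the same negative value of $q$ as in the path.

(c) Fix $\ell$ and let $t_1\to0$. Every block parameter tends to $\gamma$. By \eqref{eq:entry} and interlacing, $\liminf\mu_G\ge\sqrt{1-\gamma^2}\cos(2\pi/\ell)$. Now take $\ell$ large.
\end{proof}

\section{A concave supersolution}\label{sec:super}

In this section $\gamma=1$, $\mu=\mu_*$ and $\lambda=1-\mu$. The letters $h$ and $s$ denote the length and midpoint of a block $[u,v]$. We construct a positive concave $\Psi$ with $\cL\Psi\ge\lambda\Psi$.

\subsection{Two analytic functions}

For complex $|t|<1$ let
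\[
 X(t)=\sum_I\prod_{j\in I}\bigl(-\mu^{-2}b(t^{[j]})\bigr),\qquad Y(t)=(1-s(t))X(t^-),
\]
where $I$ runs over the finite subsets of $\{0,1,2,\dots\}$ that contain no two consecutive integers. The Taylor coefficients of $t^-$ are nonnegative, so $|t^-|\le|t|^-\le|t|^2$. Hence the series converges locally uniformly, and $X$ and $Y$ are analytic. For $0\le t\le10^{-3}$ both differ from $1$ by at most $3t$. Separating the sets that contain $0$ gives, for $u=v^-$,
\begin{equation}\label{eq:rec}
 X(v)=X(u)-\mu^{-2}s\,Y(u),\qquad Y(v)=(1-s)X(u).
\end{equation}

For $0\le t<1$ we have $X(t)=\lim_N\det(I-J_N(t)/\mu)$. The convergence is uniform when $\mu$ is treated as a variable bounded away from $0$. The definition of $\mu_*$ therefore gives $X(\alpha)=0$. Since $b$ is increasing on $[0,\alpha]$, we have $\lambda_1(J_N(t))\le\mu$ there, and so $X\ge0$ on $[0,\alpha]$.

\begin{lemma}\label{lem:F}
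The function $F(t)=\mu^{-2}Y(t)Y(1-t)-X(t)X(1-t)$ is nonnegative on $[\alpha,1-\alpha]$.
\end{lemma}

\begin{proof}
We remove a double zero of $F$ and interpolate the quotient at five points.

\emph{The double zero.} Apply \eqref{eq:rec} to a block $[u,v]$ and to the block $[1-v,1-u]$. Both $F(u)$ and $F(v)$ turn out to equal
\[
 \mu^{-2}\bigl(sY(u)X(1-v)+(1-s)X(u)Y(1-v)\bigr)-X(u)X(1-v).
\]
At $u=\alpha=1-v$ this vanishes. It also follows that $F(u)=F(1-u^+)$. The map $u\mapsto1-u^+$ fixes $\alpha$ with derivative $-1$, so $F'(\alpha)=0$. As $F$ is even about $1/2$,
\[
 F(t)=(\zeta-\zeta_0)^2U(\zeta),\qquad \zeta=(t-\tfrac12)^2,\qquad
 \zeta_0=(\alpha-\tfrac12)^2=0.0428932188\ldots,
\]
with $U$ analytic for $|\zeta|<1/4$. We show that $U>0$ on $[0,\zeta_0]$.

\emph{A bound on a circle.} For $|t|\le\rho$, the moduli $|X(t)|$ and $|Y(t)|$ are at most the values obtained at $\rho$ when both minus signs in \eqref{eq:rec} are changed to plus signs. These values are below $27.5$ and $14.4$ for $\rho=0.98$, and below $5.5$ and $3.1$ for $\rho=0.7$. If $|t-\frac12|\le0.48$, then $|t|$ and $|1-t|$ are at most $0.98$, and one of them is at most $0.7$. Hence
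\[
 |F|\le5.35\cdot14.4\cdot3.1+27.5\cdot5.5<400\qquad\text{for }|\zeta|\le R:=0.2304 .
\]

\emph{Five values.} For $0<t\le0.72$ we have $t^{[5]}<10^{-12}$. Five steps of \eqref{eq:rec} from $X=Y=1$, carried out to fifteen decimals, give the following entries within $10^{-10}$.
\[
\begin{array}{c|rrrr}
 t&X(t)\quad&Y(t)\quad&X(1-t)&Y(1-t)\\\hline
 0.50&-0.9399468085&0.4065614430&-0.9399468085&0.4065614430\\
 0.40&-0.4660122250&0.5751846354&-1.4354848184&0.2175778450\\
 0.35&-0.2424502658&0.6508794543&-1.6819800173&0.1172051099\\
 0.31&-0.0711220320&0.7070808673&-1.8726430440&0.0352348402\\
 0.28&0.0527306871&0.7466289328&-2.0084146025&-0.0265324695
\end{array}
\]
They determine $F$ within $10^{-9}$:
\[
\begin{array}{c|ccccc}
 \zeta_j&0&0.01&0.0225&0.0361&0.0484\\\hline
 10^6F&148.641&82.060&28.969&2.904&1.725\\
 U&0.0808&0.0758&0.0697&0.0629&0.0569
\end{array}
\]
At each of $\zeta_1,\dots,\zeta_5$, the value of $U$ is within $10^{-4}$ of $0.0808-0.495\zeta$.

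\emph{Interpolation.} Let $U_4$ be the polynomial of degree at most four interpolating $U$ at these nodes, and let $0\le\zeta\le\zeta_0$. Bound each linear factor of a Lagrange basis polynomial by its largest modulus on $[0,\zeta_0]$. The five basis polynomials are then bounded by $3.3$, $13.5$, $24.9$, $9.8$ and $2$, whose sum is below $54$. Thus
\[
 U_4(\zeta)\ge0.0808-0.495\zeta_0-0.0054>0.054 .
\]

Let $\Omega(\zeta)=\prod_{j=1}^5(\zeta-\zeta_j)$. Between two consecutive nodes, bound the product of their two factors by the squared half-distance, and the other factors by their maxima. This gives $|\Omega|<1.13\cdot10^{-9}$ on $[0,\zeta_0]$. On the circle $|w|=R$ we have $|\Omega(w)|\ge\Omega(R)>3.73\cdot10^{-4}$, and both $|w-\zeta|$ and $|w-\zeta_0|$ exceed $0.1875$. By Hermite's formula,
\begin{align*}
 |U(\zeta)-U_4(\zeta)|
 &=\left|\frac{\Omega(\zeta)}{2\pi i}\oint_{|w|=R}\frac{U(w)\,dw}{\Omega(w)(w-\zeta)}\right|\\
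 &\le\frac{1.13\cdot10^{-9}\cdot0.2304\cdot400}{3.73\cdot10^{-4}\cdot0.1875^3}<0.043 .
\end{align*}
Hence $U>0.011$ on $[0,\zeta_0]$.
\end{proof}

\subsection{Definition of $\Psi$}

Let $Z=Y-\mu X$. Then $Z(0)=\lambda>0$, and \eqref{eq:rec} gives $\mu Z(v)=sZ(u)+\lambda\mu X(u)$. Since $X\ge0$ on $[0,\alpha]$, induction from a neighbourhood of $0$ shows that $Z>0$ on $[0,1-\alpha]$. On that interval put $r=\lambda\mu X/Z$. Then $r(0)=\mu$, $r\ge0$ on $[0,\alpha]$, and $r(\alpha)=0$. For blocks with $u\le\alpha$,
\begin{equation}\label{eq:ric}
 r(v)+\lambda=\frac{\lambda Y(v)}{Z(v)}=\frac{(1-s)\,r(u)}{\Delta},\qquad \Delta:=s+r(u).
\end{equation}
Define
\begin{equation}\label{eq:Psi}
 \Psi(t)=t(1-t)+0.11\quad(\alpha\le t\le1-\alpha),\qquad
 \Psi(u)=\frac s\Delta\,\Psi(u^+)\quad(0<u<\alpha),
\end{equation}
and extend by $\Psi(1-t)=\Psi(t)$. The second formula also holds at $u=\alpha$, because $r(\alpha)=0$. Thus $\Psi$ is positive and continuous. It is smooth away from the points $\alpha^{[j]}$ and $1-\alpha^{[j]}$.

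\begin{lemma}\label{lem:super}
We have $\cL\Psi\ge\lambda\Psi$ on $(0,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:ric} and \eqref{eq:Psi}, the function $\omega$ in \eqref{eq:omega} satisfies $\omega(t)=r(t)+\lambda$ for $t\le1-\alpha$, and $\omega(1-t)=-r(t)$ for $t\le\alpha$. So $\cL\Psi=\lambda\Psi$ outside $[\alpha,1-\alpha]$. Inside that interval, Lemma \ref{lem:F} gives
\[
 \frac{\cL\Psi(t)}{\Psi(t)}-\lambda=r(t)+r(1-t)+\lambda=\frac{\lambda\mu^2F(t)}{Z(t)Z(1-t)}\ge0 .\qedhere
\]
\end{proof}

\subsection{Concavity}

The function $r$ is nearly linear. Write $r(t)=\mu-(1+\mu)t-\eta(t)$, so that
\begin{equation}\label{eq:Delta}
 \Delta=h/2+\mu(1-u)-\eta(u).
\end{equation}

\begin{lemma}\label{lem:eta}
On $[0,\alpha]$ we have
\[
 0\le\eta\le0.024,\qquad -0.121\le\eta'(t)\le\alpha-t,\qquad \eta''\le0.3 .
\]
On $[0,\alpha^-]$ we also have $0\le\eta'\le0.24$.
\end{lemma}

\begin{proof}
The identities $v(1-u)=h+h^2/2=2s(1-s)$ turn \eqref{eq:ric} into
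\begin{equation}\label{eq:eta}
 \Delta\,\eta(v)=P+B\,\eta(u),\qquad
 P=\tfrac{1+\mu}2\,h(1-2\mu-\mu h),\qquad B=\mu v+\tfrac h2 .
\end{equation}
Let dots denote derivatives with respect to $v\in[0,\alpha]$. Here $\dot u=v/(1-u)$ and $\ddot u=(1-u)^{-3}$, so
\[
 u\le0.15v,\qquad u\le0.044,\qquad v\le\dot u\le0.3064,\qquad \ddot u\le1.1441 .
\]
Evaluating monotone factors at $v=0$ or $v=\alpha$ gives
\begin{gather*}
 0\le B\le0.2512,\quad 0<\dot B\le0.933,\quad \ddot B<0,\quad 0\le 2\dot B\dot u+B\ddot u\le0.765,\\
 \ddot P=-\mu(1+\mu)\dot h^2+\tfrac{1+\mu}2(2\mu h+2\mu-1)\ddot u\le-0.232 .
\end{gather*}
Hence $\dot P\ge\dot P(\alpha)>-0.04$, and $\dot P>0.06$ for $v\le\alpha^-$. From $\dot h\le1-v$ and $h\dot h\ge0.589v$ we get $\dot P\le0.0967-0.46v$. Maximizing the quadratic in $h$ gives $0\le P\le0.00755$.

At the origin, \eqref{eq:eta} gives $\eta(0)=0$, $\eta'(0)=\dot P(0)/\mu=0.2235\ldots$ and $\mu\eta''(0)=\ddot P(0)-\eta'(0)<0$. So the conditions
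\begin{equation}\label{eq:hyp}
 \eta'\ge0,\qquad \eta''\le0.3
\end{equation}
hold near $0$. Suppose that they hold on $[0,u]$, where $u\le\alpha^-$. Then $\eta'\le0.24$ there, and $0\le\eta(u)\le0.24u\le0.0106$. By \eqref{eq:Delta},
\[
 \Delta\ge\mu,\qquad 0\le\dot\Delta\le\tfrac12,\qquad -\ddot\Delta\le1.37 .
\]
Now \eqref{eq:eta} gives $0\le\eta(v)\le0.024$. Its derivative gives
\[
 \Delta\,\eta'(v)-\dot P=\dot B\eta(u)+B\dot u\,\eta'(u)-\dot\Delta\,\eta(v)\in[-0.012,\,0.029].
\]
Thus $-0.121\le\eta'(v)\le\alpha-v$, and $\eta'(v)\ge0$ if $v\le\alpha^-$. Differentiating again,
\begin{align*}
 \Delta\,\eta''(v)&=\ddot P+\ddot B\eta(u)+(2\dot B\dot u+B\ddot u)\eta'(u)+B\dot u^2\eta''(u)
 -2\dot\Delta\,\eta'(v)-\ddot\Delta\,\eta(v)\\
 &\le-0.232+0+0.184+0.008+0.121+0.033<0.3\mu .
\end{align*}
So \eqref{eq:hyp} extends from $[0,u]$ to $[0,u^+]\cap[0,\alpha^-]$. After finitely many steps it holds on $[0,\alpha^-]$, and then the bounds just derived hold for all $v\le\alpha$.
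\end{proof}

\begin{lemma}\label{lem:concave}
The function $\Psi$ is concave on $(0,1)$.
\end{lemma}

\begin{proof}
We now regard $v$ and $s$ as functions of $u\in(0,\alpha]$. Then
\[
 v'=(1-u)/v\ge1,\qquad v''=-v^{-3},\qquad s'=(1+v')/2 .
\]
With $\tau=u/v\le\sqrt2-1$ we have $2sv'=1+\tau(1-2\tau-\tau^2)/(1+\tau^2)$, so
\[
 1/2\le sv'\le9/16 .
\]
The function $h/2+\mu(1-u)$ is concave in $u$. Its maximum is $\bigl(\frac14+(\mu+\frac12)^2\bigr)^{1/2}-\frac12<0.56$, and it exceeds $0.512$ at $\alpha^-$ and at $\alpha$. By \eqref{eq:Delta} and Lemma \ref{lem:eta},
\[
 \Delta<0.56,\qquad\text{and}\qquad \Delta\ge0.488\ \text{ if }u\ge\alpha^- .
\]

Put $\theta=\mu+\eta'(u)$ and $p=(\Psi(v)-\Psi(u))/h$. Note that $p\ge0$, since $r(u)\ge0$. Differentiating $\Delta\Psi(u)=s\Psi(v)$ twice, and using $v'^2+1=v^{-2}$, we obtain
\begin{align}
 \Delta\Psi'(u)&=s'\bigl(\Psi(v)-\Psi(u)\bigr)+(1+\theta)\Psi(u)+sv'\Psi'(v),\label{eq:d1}\\
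 \Delta\Psi''(u)&=sv'^2\Psi''(v)-\frac h{2v^3}\bigl(p-\Psi'(v)\bigr)+(v'-1)\Psi'(v)\notag\\
 &\qquad+(2\theta+1-v')\Psi'(u)+\eta''(u)\Psi(u).\label{eq:d2}
\end{align}
At the points $\alpha^{[j]}$, derivatives at $u$ and $v$ are taken from the same side, which is the left side when $u=\alpha$.

At $u=\alpha$, equation \eqref{eq:d1} gives
\[
 \Psi'(\alpha-)-\Psi'(\alpha+)=2\bigl((1+\theta)\Psi(\alpha)-(1-2\alpha)\bigr)
 \ge2(1.3115\cdot0.3171-0.4143)>0 .
\]
By \eqref{eq:d1}, the jump at each $\alpha^{[j]}$ is a positive multiple of this one. So all jumps of $\Psi'$ are downward, and by symmetry it suffices to show that $\Psi''<-1$ on $(0,\alpha]$.

Suppose not, and let $u\le\alpha$ be the largest point at which a one-sided second derivative is at least $-1$. Then $\Psi(t)+t^2/2$ is concave on $[u,1-\alpha]$. Consequently
\[
 \Psi'(u)\ge p\ge\Psi'(v)+h/2,\qquad \Psi'(u)>0,\qquad \Psi(u)\le\Psi(\alpha)<0.318 .
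\]
The last term of \eqref{eq:d2} is thus at most $0.096$. Since $\Psi(u)\le\Psi(v)\le0.36$, equation \eqref{eq:d1} gives
\begin{equation}\label{eq:d1b}
 \Delta\Psi'(u)\le0.36\max\{s',1+\theta\}+sv'\Psi'(v).
\end{equation}
In each of three cases we show that $\Delta\Psi''(u)<-0.56$, which contradicts the choice of $u$.

\emph{Case 1: $1/2\le v\le1-\alpha$.} Put $\delta=1-\alpha-v$. Then $\alpha-u\le\delta$, and
\[
 \theta\le0.433+\delta,\quad v'\ge1+2.8\delta,\quad s'\le1.37,\quad
 \Psi'(v)\le\min\{0,\,2\delta-0.4142\}.
\]
By \eqref{eq:d1b}, $\Psi'(u)\le0.633+2.79\delta$. Also $\Psi''(v)=-2$ and $h/(2v^3)\ge0.585$. Hence
\begin{align*}
 \Delta\Psi''(u)&\le-(1+2.8\delta)+0.585(2\delta-0.414)\\
 &\qquad+(0.866-0.8\delta)(0.633+2.79\delta)+0.096\\
 &\le-0.598+0.28\delta-2.23\delta^2<-0.58 .
\end{align*}

\emph{Case 2: $\alpha\le v\le1/2$, with right derivatives if $v=\alpha$.} Here
\[
 \Psi''(v)=-2,\qquad 0\le\Psi'(v)\le0.415,\qquad v'\ge\sqrt3,\qquad h^2/(4v^3)\ge0.267 .
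\]
The coefficient $2\theta+1-v'$ is at most $2(\mu+\alpha-u)+1-v'$. This bound increases with $u$ and is below $0.451$ at $v=1/2$. If the coefficient is positive, then $s'<1+\theta\le1.726$, and \eqref{eq:d1b} gives $\Psi'(u)\le1.76$. In either event the fourth term of \eqref{eq:d2} is at most $0.8$. Hence
\[
 \Delta\Psi''(u)\le-v'-0.267+0.415(v'-1)+0.8+0.096<-0.79 .
\]

\emph{Case 3: $v\le\alpha$, with left derivatives if $v=\alpha$.} Here $\Psi''(v)<-1$, $0<2\theta\le1.346$ and $v'>3$. Since $\Psi'(u)\ge\Psi'(v)$, the third and fourth terms of \eqref{eq:d2} add up to at most $2\theta\Psi'(v)\le1.346p$. Moreover
\[
 \frac{\Psi(u)}{\Psi(v)}=\frac s\Delta\ge\frac v{1.12}\ge\frac v{2-u}=\frac uv ,
\]
so $vp\le\Psi(v)<0.318$. Multiplying \eqref{eq:d2} by $v$ and using $h\ge0.85v$,
\[
 v\Delta\Psi''(u)\le-\frac{1-u}2-\frac{0.85^2}4+1.346\cdot0.318+0.096v<-0.2<-0.56v .\qedhere
\]
\end{proof}

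\section{Leading eigenvalue and existence of modules}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $G$ be a connected weighted graph, possibly with loops. If $\mu_G>\mu_*$, then every scaled leading eigenvector has a level set that is a module. Moreover, among such graphs,
\[
 \sup\{\mu_G:\ G\text{ has no module}\}=\mu_*=0.43250026\ldots
\]
The constant in the first assertion cannot be lowered even for simple unweighted graphs.
\end{theorem}

\begin{proof}
Suppose that $\mu_G>0$ and no level set is a module. By Lemmas \ref{lem:super} and \ref{lem:concave}, we may apply Lemma \ref{lem:compare} with $\gamma=1$ and $\lambda=1-\mu_*$. It gives $\mu_G\le\mu_*$. The remaining claims follow from Theorem \ref{thm:paths}(a) and (b).
\end{proof}

\subsection*{A consequence for the spectral method}

The nodal domain theorem \cite[Thm.\ 3.5]{FT}, specialized to $\Mn$ with $\mu_G>0$, states that $\{i:x_i\ge-\ep\}$ induces a connected subgraph for every scaled leading eigenvector $x$ and every $\ep\ge0$. We can now say when one of these connected sets must be a module.

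\begin{corollary}
If $\mu_G>\mu_*$ and $x$ is a scaled leading eigenvector, then $\{i:\pm x_i\ge-\ep\}$ is a connected module for some choice of sign and some $\ep\ge0$. The hypothesis holds whenever $\lambda_1(M_{\mathrm{NG}})>\mu_*\max_id_i$.
\end{corollary}

\begin{proof}
Let $S$ be the level set given by Theorem \ref{thm:main}. Either $S$ or $\bar S$ has the stated form, and $Q(S)=Q(\bar S)$. The last claim follows from $y^\t M_{\mathrm{NG}}y\le\mu_G\,y^\t Dy$.
\end{proof}

\section{Conclusions}

For weighted graphs, the value of $\mu_G$ guarantees a module when it exceeds $\mu_*$, and no smaller threshold does. Two questions remain open. First, our extremal graphs without modules are weighted. For simple graphs we have shown that $\mu_*$ is optimal for the level set method, but the threshold for the mere existence of a module may be smaller. Second, for $0<\gamma<1$ the supremum of $\mu_G$ subject to $q_G\le1-\gamma$ lies between $\sqrt{1-\gamma^2}$ and $2-\sqrt{1+\gamma^2}$. These bounds differ by $O(\gamma^4)$, and we do not know whether the paths of Lemma \ref{lem:path} are extremal for every $\gamma$.

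\begin{thebibliography}{99}

\bibitem{Bolla} M. Bolla, B. Bullins, S. Chaturapruek, S. Chen, K. Friedl. Spectral properties of modularity matrices. \emph{Linear Algebra Appl.}, 473:359--376, 2015.

\bibitem{Davis} P. J. Davis. \emph{Interpolation and Approximation}. Blaisdell, 1963.

\bibitem{FT} D. Fasino, F. Tudisco. Generalized modularity matrices. arXiv:1502.01139, 2015.

\bibitem{FT2} D. Fasino, F. Tudisco. Modularity bounds for clusters located by leading eigenvectors of the normalized modularity matrix. arXiv:1602.05457, 2016.

\bibitem{FN} G. A. Fredricks, R. B. Nelsen. Copulas constructed from diagonal sections. In \emph{Distributions with Given Marginals and Moment Problems}, pages 129--136. Kluwer, 1997.

\bibitem{LS} G. F. Lawler, A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.}, 309:557--580, 1988.

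\bibitem{LMS} B. Louf, C. McDiarmid, F. Skerman. Modularity and graph expansion. arXiv:2312.07521, 2023.

\bibitem{LoS} L. Lov\'asz, M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4:359--412, 1993.

\bibitem{MS} S. Majstorovi\'c, D. Stevanovi\'c. A note on graphs whose largest eigenvalues of the modularity matrix equals zero. \emph{Electron. J. Linear Algebra}, 27:611--618, 2014.

\bibitem{McS} C. McDiarmid, F. Skerman. On graphs with modularity zero or near-zero. arXiv:2311.06875, 2023.

\bibitem{Mon} R. Montenegro. Sharp edge, vertex, and mixed Cheeger inequalities for finite Markov kernels. \emph{Electron. Commun. Probab.}, 12:377--389, 2007.

\end{thebibliography}

\end{document}
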